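\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Monotone function estimator under log-concave dependence and its universal confidence band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model $Y_i=g(Z_i)$, where the law of the inputs is known and $g$ is an unknown strictly increasing function. Zhang, Politis, Liu and Pan constructed a confidence band of width $n^{-1/2}$ for independent inputs and smooth $g$. Here independence is replaced by a log-concave joint density with bounded curvature, and $g$ need not be continuous. The inputs need not be Gaussian, Markov, mixing, ergodic or stationary. An estimator based on ranks is shown to recover $g$ at rate $n^{-1/2}$ up to one horizontal shift, and to recover $g$ itself when one value of $g$ is known. Its studentized error is asymptotically dominated by Brownian motion, so one critical value serves all these inputs. A finite sample exponential inequality is also proved. Examples show that the critical value is attained, that the rate is optimal, and that the shift cannot be removed.
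\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
This article concerns the model
\begin{equation}
Y_i=g(Z_i),\quad i=1,2,\dots,n.
\end{equation}
Only the outputs $Y_i$ are observed, the law of the inputs $Z_i$ is known, and a confidence band is wanted for the strictly increasing transfer function $g$. Two examples show the kind of dependence we wish to allow.

\begin{example}\label{ex:signal}
An amplifier receives $Z_i=X_i+\epsilon_i$, where $\epsilon_i$ is i.i.d.\ normal or logistic noise and $(X_i)$ is an independent stationary signal with log-concave finite dimensional laws. The signal may be a sinusoid with random normal coefficients, which never forgets its past. Often $g(0)=0$ is known in advance.
\end{example}

\begin{example}\label{ex:farima}
A sensor records a monotone function of a fractional ARIMA series with logistic innovations and memory parameter in $(-1/2,1/2)$. The series is neither Gaussian nor Markov, and its covariances may fail to be square summable.
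\end{example}

Zhang, Politis, Liu and Pan \cite{ZPLP} estimate $g(x)$ by the sample quantile $\widehat g(x)$ of the outputs at level $F_Z(x)$. Their main result (Theorem 2 and Corollary 1 there) builds on \cite{CR}. It approximates the studentized error on a compact interval by a Kiefer process, and gives a band of width $n^{-1/2}$ whose critical value does not depend on the model. It requires i.i.d.\ inputs, a twice differentiable $g$ and a kernel density estimate. For dependent inputs they give pointwise intervals under short memory.

Empirical and quantile processes of weakly dependent sequences are treated in \cite{Wu,Kulik,DMR}. Under long memory they converge more slowly than $n^{-1/2}$ \cite{DT,HH}, and the corresponding confidence regions are studied in \cite{CK,BD}. These results use stationarity and a rate of decay of the dependence. The closest work that exploits a model for the dependence is by Chen, Wu and Yi \cite{CWY}. They estimate smooth functionals of a smooth marginal law efficiently, for geometrically ergodic Markov chains with a parametric copula.

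We show that a band of width $n^{-1/2}$ with a universal critical value needs no decay of dependence at all. We construct an estimator $\widetilde g$ and a statistic $\sigma_n\asymp n^{-1/2}$, neither with a tuning parameter, such that
\begin{equation}\label{eq:intro}
g(x+\vartheta_n-t\sigma_n)\le\widetilde g(x)\le g(x+\vartheta_n+t\sigma_n)\quad\text{for all }x\in[c,d]
\end{equation}
with asymptotic probability at least $P(\sup_{[0,1]}|W|\le t)$, where $W$ is Brownian motion. The shift $\vartheta_n$ is a single random number with known law, and it is zero if one value of $g$ is known. This holds for every strictly increasing $g$ and every input satisfying assumption A1 or A2 below. Within that class $\widehat g$ can be inconsistent, even up to a shift.

Two limitations should be stated. First, the joint law of the inputs must be known. This is the case in Theorem 2 of \cite{ZPLP}, but the results for dependent data cited above do not require it. Example \ref{ex:law} shows that it is unavoidable in our class. Second, our approximation holds in probability, and the approximating process is dominated by Brownian motion rather than equal to it. For i.i.d.\ inputs and smooth $g$ we do not sharpen the almost sure statement of \cite{ZPLP}.

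Conditioning latent variables on their ranks is a familiar device \cite{Pettitt,Hoff,HNW}. Our main observation is that, given the ranks, the input spacings are close to independent exponential variables reweighted by a decreasing log-concave factor. We then show that such a factor reduces fluctuations. For this we borrow the logarithmic change of variables used in \cite{CFM}, and a correlation inequality of Nakamura and Tsuji \cite{NT}.

Section 2 treats a fixed sample size. Section 3 contains the main result, Theorem \ref{thm:main}, and the confidence band. Section 4 gives examples on sharpness, and Section 5 concludes.

\subsection{Frequently used notations and assumptions}
Write $Z=(Z_1,\dots,Z_n)$. The $Z_i$ have a common distribution function $F_Z$, not depending on $n$, with density $f_Z$. The Euclidean norm is $|\cdot|$, and $C$ denotes universal constants. A density $e^{-V}$, with $V:\R^n\to\R$, is called \emph{$K$-regular} if $V$ is convex and $V(z)-K|z|^2/2$ is concave. Equivalently, $\nabla V$ is Lipschitz and $0\preceq\nabla^2V\preceq KI$ almost everywhere.

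\medskip
Assumption A1: For every $n$, $Z$ has a $K$-regular density, and $K$ does not depend on $n$.

Assumption A2: $Z_i=\sum_{k\ge0}a_k\epsilon_{i-k}$ with $a_0\ne0$ and $\sum a_k^2<\infty$. The $\epsilon_i$ are i.i.d.\ with mean 0, variance 1 and a $K_0$-regular density. The smallest eigenvalue $\kappa_n$ of the covariance matrix of $Z$ satisfies $n\kappa_n/\log^3n\to\infty$.

Assumption B1: $g:\R\to\R$ is strictly increasing.
\medskip

Independent inputs with any continuous distribution function, strictly increasing on its support, satisfy A1 after a known transformation to normality. Example \ref{ex:signal} satisfies A1 by Lemma \ref{lem:marg}. The eigenvalue condition in A2 holds if the reciprocal of the spectral density lies in $L^p$ for some $p>1$, as in Example \ref{ex:farima}. Indeed, for a unit vector $y$ the function $|\sum_ky_ke^{ik\lambda}|^2$ has mean 1 and is at most $n$. The spectral density exceeds a constant times $n^{-1/p}$ outside a set of normalized measure $1/(2n)$, so $\kappa_n$ is at least of that order.

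Fix $c<d$ and a reference point $x_*\in[c,d]$. We treat two cases together.
\begin{itemize}
\item In the \emph{uncalibrated} case nothing is known about $g$. Put $n'=n$ and $j_*=\lceil nF_Z(x_*)\rceil$.
\item In the \emph{calibrated} case $g(x_*)$ is known. Append the input $x_*$ and the output $g(x_*)$ to the sample, put $n'=n+1$, and let $j_*$ be the rank of the appended point.
\end{itemize}
Let $Z_{(1)}<\dots<Z_{(n')}$ be the ordered inputs and $Y_{(j)}=g(Z_{(j)})$. Let $\cR$ be the finite $\sigma$-field generated by the ranks of the outputs, which are also the ranks of the inputs. Define the scores and the estimator by
\begin{equation}
\widehat z_j=x_*+\E[Z_{(j)}-Z_{(j_*)}\mid\cR],\qquad
\widetilde g(x)=Y_{(J(x))},
\end{equation}
where $J(x)=\max(1,\#\{j:\widehat z_j\le x\})$. In the uncalibrated case $\widetilde g(x_*)=\widehat g(x_*)$. The horizontal error and the shift are
\begin{equation}
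T_n(x)=g^{-1}(\widetilde g(x))-x=Z_{(J(x))}-x,\qquad\vartheta_n=T_n(x_*).
\end{equation}
In the calibrated case $\vartheta_n=0$. These errors are functions of $Z$ alone, so all statements about them hold uniformly in $g$.

Table \ref{tab} lists the remaining notation. Every entry except $s_j$ is computed from the ranks and the known input law. Outside $E_n$ we put $\sigma_n=\Delta_n=1$ and $\tau_n=0$.

\begin{table}[ht]
\centering
\caption{Frequently used notations}\label{tab}
\begin{tabular}{ll}
\hline\hline
Notation & Meaning\\
\hline
$s_j$ & spacing $Z_{(j+1)}-Z_{(j)}$\\
$\bar s_j$ & $\E[s_j\mid\cR]=\widehat z_{j+1}-\widehat z_j$\\
$E_n$ & the event $\{\widehat z_1\le c,\ d<\widehat z_{n'}\}$\\
$\cB$ & the index set $\{J(c),\dots,J(d)\}$\\
$\sigma_n^2$ & $\sum_{j\in\cB}\bar s_j^2$\\
$\tau_n(x)$ & $\sigma_n^{-2}\sum_{J(c)\le j<J(x)}\bar s_j^2$\\
$\Delta_n,\ \gamma_n$ & $\max_{j\in\cB}\bar s_j$ and $\Delta_n/\sigma_n$\\
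\hline\hline
\end{tabular}
\end{table}

A random element $X$ of $C[0,1]$ is called \emph{sub-Brownian} if
\[
P(\cN(X)\le t)\ge P(\cN(W)\le t)
\]
for every continuous seminorm $\cN$ on $C[0,1]$ and every $t\ge0$.

We use four known facts.
\begin{itemize}
\item[F1.] If nonnegative measurable functions satisfy $h(\frac{y+y'}2)\ge\sqrt{h_1(y)h_2(y')}$ for all $y,y'$, then $\int h\ge(\int h_1\int h_2)^{1/2}$. Marginals of log-concave functions are log-concave. Log-concave laws are closed under affine maps, convolution and weak limits. Each has a log-concave, exponentially decaying density on the affine hull of its support \cite{Prekopa,Borell}.
\item[F2.] A real log-concave variable is at least its mean with probability at least $1/e$ \cite{LV}.
\item[F3.] If $u$ has a log-concave density on $\R^N$ and $\chi$ is Lipschitz, then $\Var\chi(u)\le C\,\E|u|^2\,\E|\nabla\chi(u)|^2$ \cite{KLS,Bobkov}.
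\item[F4.] The standard Gaussian measure $\Gamma$ satisfies $\Gamma(A\cap B)\ge\Gamma(A)\Gamma(B)$ for symmetric convex sets $A,B$ \cite{Royen}. By integration over level sets, $\int fh\,d\Gamma\ge\int f\,d\Gamma\int h\,d\Gamma$ for even log-concave $f,h$.
\end{itemize}

\section{Estimation of transfer function with a fixed sample size}
We begin with five lemmas. The first shows that regularity survives integration.

\begin{lemma}\label{lem:marg}
Let $e^{-V}$ be $K$-regular.

1) Let $(u,y)\mapsto z_0+Pu+Qy$ be an affine bijection onto $\R^n$, and let $D$ be a nonempty open convex set. Then $U(u)=-\log\int_De^{-V(z_0+Pu+Qy)}dy$ is finite and convex, and $U(u)-K|Pu|^2/2$ is concave.

2) The convolution of $e^{-V}$ with a log-concave law is $K$-regular.

3) Under A2, $Z$ has a $(2K_0/\kappa_n)$-regular density.
\end{lemma}
\begin{proof}
Finiteness and convexity in 1) follow from F1. For fixed $y$ the function $K|Pu|^2/2-V(z_0+Pu+Qy)$ is convex in $u$. By H\"older's inequality, integrals of log-convex functions are log-convex. This proves 1), and the same two arguments prove 2).

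For 3), write $Z=L\epsilon+Z'$, where $\epsilon$ collects finitely many of the latest innovations. Take enough of them that $LL^T\succeq\kappa_nI/2$. Apply 1) to the density of $\epsilon$, with $P=L^T(LL^T)^{-1}$ and with $Q$ parametrizing $\ker L$. Since $|Pu|^2\le2|u|^2/\kappa_n$, the density of $L\epsilon$ is $(2K_0/\kappa_n)$-regular. The remainder $Z'$ is independent of $\epsilon$ and log-concave by F1, so 2) applies.
\end{proof}

The next lemma is a case of the centered Gaussian correlation inequality of Nakamura and Tsuji \cite{NT}. We derive it from F4 by the doubling device used in their work.

\begin{lemma}\label{lem:gci}
Let $\xi\in\R^m$ have mean zero and a log-concave density $f$ with respect to the standard Gaussian measure of some linear subspace. Then $P(\xi\in A)\ge\Gamma(A)$ for every closed symmetric convex $A\subset\R^m$.
\end{lemma}
\begin{proof}
The Gaussian measure of a section of $A$ parallel to the subspace is an even log-concave function of its position, so the central section is the largest. We may therefore assume that the subspace is $\R^m$, and that $\Gamma(A)>0$. Put $h=\mathbf 1_A/\Gamma(A)$ and
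\[
f_1(x)=\int f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big)\,d\Gamma(y),
\]
and define $h_1$ in the same way. The integrands are even and log-concave in $y$. Rotation invariance of $\Gamma\otimes\Gamma$ and F4 give $(\int fh\,d\Gamma)^2\ge\int f_1h_1\,d\Gamma$.

By F1, $f_1$ and $h_1$ are log-concave. Iteration gives $(\int fh\,d\Gamma)^{2^k}\ge\int f_kh_k\,d\Gamma$, where $f_k\,d\Gamma$ is the law of the normalized sum of $2^k$ independent copies of $\xi$, and likewise for $h_k$. The laws $f\,d\Gamma$ and $h\,d\Gamma$ are centered and have bounded Lebesgue densities. By the local central limit theorem, $f_k$ and $h_k$ converge pointwise to positive functions. Fatou's lemma gives $\liminf_k\int f_kh_k\,d\Gamma>0$, which forces $\int fh\,d\Gamma\ge1$.
\end{proof}

Call a random vector $w\in(0,\infty)^N$ \emph{damped exponential} if its density is proportional to $\exp(-\sum_jw_j-G(w))$, where $G:\R^N\to\R$ is convex and nondecreasing in each coordinate. The density of $w_j$ is then $e^{-t}$ times a nonincreasing function. So $w_j$ is stochastically smaller than a standard exponential variable.

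Given weights $b_j>0$ with $\sum_{j\le N}b_j^2=1$, put $t_k=\sum_{j\le k}b_j^2$ and $\gamma=\max_jb_j$. For $y\in\R^N$, let $\Pi y\in C[0,1]$ be the polygon with $\Pi y(t_k)=\sum_{j\le k}b_jy_j$, $0\le k\le N$.

\begin{lemma}\label{lem:tail}
Let $w$ be damped exponential and $X=\Pi(w-\E w)$. For $v\in\R^N$,
\begin{equation}\label{eq:mgf}
\Var(v\cdot w)\le|v|^2,\qquad
\E e^{v\cdot(w-\E w)}\le e^{|v|^2}\quad\text{if }\max_j|v_j|\le1/2.
\end{equation}
Moreover $\E|X(t)-X(s)|^4\le C|t-s|^2$, and for $r\ge1$,
\begin{equation}\label{eq:max}
P\big(\|X\|_\infty>C(\sqrt r+r\sqrt\gamma)\big)\le8e^{-r}.
\end{equation}
\end{lemma}
\begin{proof}
Since $G$ is convex and nondecreasing, $y\mapsto G(e^{y_1},\dots,e^{y_N})$ is convex. For $\lambda\in(0,\infty)^N$ put
\[
\Lambda(\lambda)=\int_{(0,\infty)^N}e^{-\lambda\cdot w-G(w)}dw
=\int_{\R^N}\exp\Big(\sum_jy_j-\sum_je^{y_j+\log\lambda_j}-G(e^y)\Big)dy.
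\]
By F1, $\log\Lambda$ is concave in $(\log\lambda_j)_j$. Differentiating twice along $t\mapsto(\lambda_je^{tv_j/\lambda_j})_j$ gives
\[
\Var_\lambda(v\cdot w)\le\sum_jv_j^2\,\E_\lambda w_j/\lambda_j\le\sum_jv_j^2/\lambda_j^2.
\]
Here the subscript refers to the density $e^{-\lambda\cdot w-G(w)}/\Lambda(\lambda)$, and $\E_\lambda w_j\le1/\lambda_j$ by stochastic domination. Taking all $\lambda_j=1$ proves the variance bound. Taking $\lambda_j=1-tv_j$ bounds the second derivative of $t\mapsto\log\E e^{tv\cdot(w-\E w)}$. After two integrations, its value at $t=1$ is at most $\sum_j(-v_j-\log(1-v_j))\le|v|^2$. This proves \eqref{eq:mgf}.

Chernoff's bound now gives
\[
P\big(|v\cdot(w-\E w)|>2|v|\sqrt r+4r\max_j|v_j|\big)\le2e^{-r}.
\]
An increment of $X$ over an interval of length $h$ has this form with $|v|\le h^{1/2}$ and $\max_j|v_j|\le\min(\gamma,h^{1/2})\le\gamma^{1/2}h^{1/4}$. The fourth moment bound follows. Apply the last display with $r+l$ in place of $r$ to each dyadic interval of length $2^{-l}$, $l\ge0$. Outside an event of probability $2\sum_l2^le^{-r-l}\le8e^{-r}$, binary expansion gives
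\[
\|X\|_\infty\le\sum_{l\ge0}\big(2\cdot2^{-l/2}\sqrt{r+l}+4\gamma^{1/2}2^{-l/4}(r+l)\big)\le C(\sqrt r+r\sqrt\gamma).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sub}
As $\gamma\to0$, the Prokhorov distance from the law of $X=\Pi(w-\E w)$ to the set of sub-Brownian laws tends to zero. This holds uniformly over $N$, the weights and the damped exponential vector $w$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tail} these processes form a tight family. It suffices to show that any weak limit $X^*$ along a sequence with $\gamma\to0$ is sub-Brownian.

Fix $m$. For $1\le i\le m$ let $I_i=\{j:(i-1)/m<t_j\le i/m\}$ and
\[
F_i(w)=\sqrt m\sum_{j\in I_i}b_j(w_j-\E w_j),\qquad
\xi_i=\sqrt m\Big(X^*\big(\tfrac im\big)-X^*\big(\tfrac{i-1}m\big)\Big).
\]
Then $F(w)$ converges in law to $\xi$. The vector $\xi$ is log-concave by F1 and has mean zero by \eqref{eq:mgf}.

Fix $\eta>0$ and let $H=\{w:m\sum_{j\in I_i}b_j^2w_j\le1+\eta\text{ for all }i\}$. Each of these sums has mean at most $1+m\gamma^2$ and variance at most $m^2\gamma^2$, so $P(w\in H)\to1$. For two points $w,w'\in H$ put
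\[
z_j=\sqrt{w_jw_j'},\qquad
D=\sum_j\Big(\frac{w_j+w_j'}2-z_j\Big)=\frac12\sum_j\Big(\sqrt{w_j}-\sqrt{w_j'}\Big)^2.
\]
Factor $w_j-w_j'$ as a difference of squares and apply Cauchy--Schwarz in each $I_i$. This gives the first of the following bounds, and $b_j\le\gamma$ gives the second:
\begin{equation}\label{eq:two}
|F(w)-F(w')|^2\le8(1+\eta)D,\qquad
\Big|F(z)-\frac{F(w)+F(w')}2\Big|\le\sqrt m\,\gamma D.
\end{equation}
By convexity of $G(e^y)$, the density $q$ of $y=(\log w_j)_j$ satisfies
\begin{equation}\label{eq:gain}
q\Big(\frac{y+y'}2\Big)\ge e^D\sqrt{q(y)q(y')}.
\end{equation}

Let $A,A'\subset\R^m$ be open balls of equal radius, let $M$ be the closure of $(A+A')/2$, and let $\lambda>0$. Once $\lambda\sqrt m\gamma<1$, \eqref{eq:two} and \eqref{eq:gain} allow us to apply F1 to $h(y)=q(y)\exp(-\lambda\dist(F(e^y),M))$. We obtain
\begin{multline*}
\E e^{-\lambda\dist(F(w),M)}\ge
\exp\Big(\frac{(1-\lambda\sqrt m\gamma)\dist(A,A')^2}{8(1+\eta)}\Big)\\
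\times\sqrt{P(F(w)\in A,\,w\in H)\,P(F(w)\in A',\,w\in H)}.
\end{multline*}
Pass to the limit along the sequence, then let $\lambda\to\infty$ and $\eta\to0$:
\[
P(\xi\in M)\ge e^{\dist(A,A')^2/8}\sqrt{P(\xi\in A)P(\xi\in A')}.
\]
Let $p$ be the density of $\xi$ on the affine hull of its support, which is a linear subspace because $\E\xi=0$. Shrink the balls to points $x,x'$ in the relative interior of the support, where $p$ is continuous. This gives
\[
p\Big(\frac{x+x'}2\Big)\ge e^{|x-x'|^2/8}\sqrt{p(x)p(x')}.
\]
Thus $p(x)e^{|x|^2/2}$ is log-concave, and Lemma \ref{lem:gci} applies to $\xi$.

Let $X^{*}_m$ and $W_{(m)}$ be the polygons interpolating $X^*$ and $W$ at the points $i/m$. We have shown that $P(\cN(X^*_m)\le t)\ge P(\cN(W_{(m)})\le t)$ for every continuous seminorm $\cN$. Stochastic order is preserved under weak limits, so letting $m\to\infty$ completes the proof.
\end{proof}

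The last lemma produces the monotonicity that the previous two require.

\begin{lemma}\label{lem:env}
There is a universal $\delta_0\in(0,1/20]$ with the following property. Let $U:\R^N\to\R$ be convex with Lipschitz gradient, let $e^{-U}$ be integrable, and suppose $\partial_{jj}U\le\rho^2$ a.e.\ for all $j$. Let $\mu$ be the law on $(0,\infty)^N$ with density proportional to $e^{-U}$, and suppose $\E_\mu u_j=1$ for all $j$. Then
\begin{equation}\label{eq:m}
1-\rho^2\le\E_\mu\partial_jU\le1.
\end{equation}
If $\rho\sqrt{\log(3N)}\le\delta\le\delta_0$, there is a law $\nu$ under which $(1-10\delta)u$ is damped exponential, and which satisfies $\nu\ge\theta\mu$ for some $\theta\ge\max(1/2,1-C\delta^2)$.
\end{lemma}
\begin{proof}
Put $m_j=\E_\mu\partial_jU$ and $S(t)=\E_\mu e^{U(u)-U(u+te_j)}$ for $t\in\R$. By F1, $S$ is log-concave, with $S(0)=1$ and $S'(0)=-m_j$. Together with the curvature bound this gives
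\begin{equation}\label{eq:S}
e^{-\rho^2t^2/2}\,\E_\mu e^{-t\partial_jU}\le S(t)\le e^{-m_jt}.
\end{equation}
For $t\ge0$ we have $S(t)=\mu(u_j>t)$, so $\int_0^\infty S=1$. The upper bound in \eqref{eq:S} gives $m_j\le1$. The lower bound and two uses of Jensen's inequality give
\[
1\ge\int_0^\infty e^{(1-m_j)t-\rho^2t^2/2}e^{-t}dt\ge e^{1-m_j-\rho^2}.
\]
This proves \eqref{eq:m}.

Put $\varepsilon=10\delta$ and $U_1(u)=U(u)-(1-\varepsilon)\sum_ju_j$. Note that $\rho^2\le\varepsilon/4$. By \eqref{eq:S}, $\partial_jU-m_j$ is sub-Gaussian with parameter $\rho$. Hence
\[
\beta:=\mu\big(\min_j\partial_jU_1<\varepsilon/2\big)\le Ne^{-\varepsilon^2/(32\rho^2)}\le\frac1{27N^2}.
\]
Define
\[
G(u)=\inf\{U_1(v):v_j\ge u_j\text{ for all }j\}.
\]
This function is convex, nondecreasing and at most $U_1$. On the nonempty set $A=\{\min_j\partial_jU_1\ge0\}$ it equals $U_1$. It is finite, because it lies above the tangent plane of $U_1$ at any point of $A$.

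Let $\nu$ have density proportional to $\exp(-(1-\varepsilon)\sum_ju_j-G(u))$ on the orthant. Under $\nu$, the vector $(1-\varepsilon)u$ is damped exponential, so $\E_\nu|u|^2\le8N$. Let $\theta\in(0,1]$ be the ratio of the normalizing constants of $\mu$ and $\nu$. Then $\nu\ge\theta\mu$, with equality on $A$.

To bound $\theta$, take $\chi=\min\{1,(2/\varepsilon)(\min_j\partial_jU_1)_+\}$. Since $\{\chi>0\}\subset A$,
\[
\nu(\chi=1)=\theta(1-\beta),\qquad\nu(\chi=0)\ge1-\theta,\qquad\nu(0<\chi<1)\le\theta\beta.
\]
The Hessian of $U$ is positive semidefinite, so its entries are at most $\rho^2$ in absolute value. Therefore $|\nabla\chi|^2\le4N\rho^4/\varepsilon^2\le N\delta^2$. Also $\nabla\chi=0$ a.e.\ outside $\{0<\chi<1\}$. By F3,
\[
\theta(1-\beta)(1-\theta)\le\Var_\nu\chi\le CN\cdot N\delta^2\cdot\theta\beta.
\]
Thus $1-\theta\le C\delta^2$, which is at most $1/2$ if $\delta_0$ is small.
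\end{proof}

We can now bound the error of $\widetilde g$. The only condition besides regularity can be checked from the data, and the constants do not depend on $n$, $K$, $g$ or the input law.

\begin{theorem}\label{thm:finite}
Suppose B1 holds and $Z$ has a $K$-regular density. Put
\[
\delta_n=\Delta_n\sqrt{Kn\log(3n)}.
\]
The following hold on the event $E_n\cap\{\delta_n\le\delta_0\}$.

1) For every $r\ge1$,
\[
P\Big(\sup_{c\le x\le d}|T_n(x)-\vartheta_n|>C\sigma_n(\sqrt r+r\sqrt{\gamma_n})\Bigm|\cR\Big)\le16e^{-r}.
\]

2) On an extension of the probability space there is a process $W_n$, sub-Brownian conditionally on $\cR$, such that
\begin{equation}\label{eq:D}
D_n=\sup_{c\le x\le d}\Big|\frac{T_n(x)-\vartheta_n}{\sigma_n}-\big(W_n(\tau_n(x))-W_n(\tau_n(x_*))\big)\Big|
\end{equation}
satisfies $P(D_n>\omega(\delta_n+\gamma_n)\mid\cR)\le\omega(\delta_n+\gamma_n)$. Here $\omega$ is a universal function with $\omega(0+)=0$.
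\end{theorem}
\begin{proof}
Fix an atom of $\cR$ inside the event. For $j\ge j_*$, let $p_j\in\R^n$ be the indicator vector of the inputs with rank above $j$. For $j<j_*$, let $p_j$ be minus the indicator vector of the inputs with rank at most $j$. On the atom,
\begin{equation}\label{eq:coord}
Z=Z_{(j_*)}\mathbf 1+\sum_{j=1}^{n'-1}s_jp_j.
\end{equation}
The spacings, together with $Z_{(j_*)}$ in the uncalibrated case, are affine coordinates on $\R^n$. In these coordinates the atom is the set where all $s_j>0$.

Put $u_j=s_j/\bar s_j$ for $j\in\cB$ and integrate out the other coordinates. By Lemma \ref{lem:marg} and $|p_j|^2\le n$, the conditional law $\mu$ of $u$ satisfies the hypotheses of Lemma \ref{lem:env}, with $N\le n$, $\rho^2=Kn\Delta_n^2$ and $\delta=\delta_n$. Let $\nu$ and $\theta$ be as in that lemma.

Take the weights $b_j=\bar s_j/\sigma_n$ and put $\Xi=\Pi(u-\mathbf 1)$. For $x\in[c,d]$,
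\[
T_n(x)-\vartheta_n=(Z_{(J(x))}-Z_{(j_*)})-(\widehat z_{J(x)}-\widehat z_{j_*})+(\widehat z_{J(x)}-x).
\]
The last term is at most $\Delta_n$ in absolute value, so
\begin{equation}\label{eq:link}
\sup_{c\le x\le d}\Big|\frac{T_n(x)-\vartheta_n}{\sigma_n}-\big(\Xi(\tau_n(x))-\Xi(\tau_n(x_*))\big)\Big|\le\gamma_n\le1.
\end{equation}

Under $\nu$, the process $X=(1-10\delta_n)(\Xi-\E_\nu\Xi)$ is of the type treated in Lemmas \ref{lem:tail} and \ref{lem:sub}. We have $\E_\mu\Xi=0$ and $\E_\nu(d\mu/d\nu-1)^2\le1/\theta-1$. By Cauchy--Schwarz and \eqref{eq:mgf},
\[
|\E_\nu\Xi(t)|\le(1/\theta-1)^{1/2}(\Var_\nu\Xi(t))^{1/2}\le C\delta_n.
\]
Consequently
\begin{equation}\label{eq:close}
\|\Xi-X\|_\infty\le C\delta_n(1+\|X\|_\infty).
\end{equation}
Part 1) follows from \eqref{eq:max}, \eqref{eq:link}, \eqref{eq:close} and $\mu\le2\nu$.

The total variation distance between $\mu$ and $\nu$ is at most $1-\theta\le C\delta_n^2$. Combine this with \eqref{eq:max}, \eqref{eq:close} and Lemma \ref{lem:sub}. The Prokhorov distance from the law of $\Xi$ under $\mu$ to the sub-Brownian laws then tends to zero uniformly as $\delta_n+\gamma_n\to0$. Strassen's coupling theorem, applied on each atom, and \eqref{eq:link} give part 2).
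\end{proof}

\section{Confidence bands for dependent data}
\subsection{Estimation of transfer function}
To apply Theorem \ref{thm:finite} we need to know that the inputs leave no large gaps. This follows from regularity alone.

\begin{lemma}\label{lem:gaps}
Suppose A1 or A2. Then $\max_iZ_i\to\infty$ and $\min_iZ_i\to-\infty$ in probability. For fixed $R$, consider the intervals $[Z_{(j)},Z_{(j+1)}]$ that meet $[-R,R]$. Their largest length is $O_p(\log n/n)$, and the sum of their squared lengths is $O_p(1/n)$.
\end{lemma}
\begin{proof}
Let $q_i$ be the conditional density of $Z_i$ given the earlier inputs under A1, or given the earlier innovations under A2. It is $K'$-regular for a fixed $K'$. Under A1 this follows from Lemma \ref{lem:marg}, and under A2 we take $K'=K_0/a_0^2$.

Convexity of $\log q_i(z)+K'z^2/2$ has two consequences. Integrating its tangent line bound gives $\sup q_i\le\sqrt{K'}$, and its midpoint inequality gives
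\[
q_i(z)\,q_i(2z_0-z)\ge q_i(z_0)^2e^{-K'(z-z_0)^2}.
\]
Put $\lambda_i=\inf_{|z|\le R+2}q_i(z)$. If $\int_{-R'}^{R'}q_i\ge1/2$, we can choose $|z_0|\le R'$ with $q_i(z_0)\ge1/(4R')$. Then $\lambda_i$ is bounded below by a positive constant depending only on $K'$, $R$ and $R'$. By Markov's inequality this happens for at least half of the indices, except with probability at most $4P(|Z_1|>R')$. So for each $\eta>0$ there is $\lambda>0$ such that $H_n=\{\sum_i\lambda_i\ge\lambda n\}$ has probability at least $1-\eta$ for all $n$.

For an interval $I\subset[-R-2,R+2]$, the products $\prod_{i\le k}\mathbf 1_{Z_i\notin I}\,e^{\lambda_i|I|}$ form a supermartingale. Therefore
\[
P(H_n,\ I\text{ contains no input})\le e^{-\lambda n|I|}.
\]
Since $R$ is arbitrary, this proves the claim about the extremes. A union bound over a grid of mesh $2\log n/(\lambda n)$ proves the claim about the largest length.

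Let $\ell(x)$ be the length of the gap between inputs that contains $x$. The last display gives $\E[\min(\ell(x),1)\mathbf 1_{H_n}]\le2/(\lambda n)$ for $|x|\le R+1$. When the largest length is below 1, the sum of squares is at most $\int_{-R-1}^{R+1}\min(\ell(x),1)\,dx$, which is $O_p(1/n)$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose B1, and suppose A1 or A2. Then $P(E_n)\to1$, $\sigma_n=O_p(n^{-1/2})$, and $\sigma_n\ge(d-c)/\sqrt n$ on $E_n$. On an extension of the probability space there are processes $W_n$, sub-Brownian conditionally on the ranks, such that
\begin{equation}\label{eq:main}
\sup_{c\le x\le d}\Big|\frac{g^{-1}(\widetilde g(x))-x-\vartheta_n}{\sigma_n}-\big(W_n(\tau_n(x))-W_n(\tau_n(x_*))\big)\Big|\to0
\end{equation}
in probability, uniformly in $g$. In particular,
\[
\sup_{c\le x\le d}|T_n(x)-\vartheta_n|=O_p(n^{-1/2}).
\]
\end{theorem}
\begin{proof}
First, $Z_{(j_*)}=O_p(1)$. This is trivial in the calibrated case. In the uncalibrated case, use $0<F_Z(x_*)<1$ and apply Markov's inequality to the number of inputs outside $[-R,R]$. Put
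\[
I_n=[Z_{(j_*)}-10(d-c),\ Z_{(j_*)}+10(d-c)].
\]
If $\widehat z_{n'}\le d$, the nonnegative variable $Z_{(n')}-Z_{(j_*)}$ has conditional mean at most $d-c$, so $P(Z_{(n')}\in I_n\mid\cR)\ge0.9$. Since $Z_{(n')}\to\infty$ in probability, $P(\widehat z_{n'}\le d)\to0$. In the same way $P(\widehat z_1>c)\to0$. Thus $P(E_n)\to1$.

On $E_n$ we have $\sum_{j\in\cB}\bar s_j\ge d-c$. Cauchy--Schwarz gives the lower bound on $\sigma_n$.

Let $\Delta^*$ be the largest length, and $S^*$ the sum of squared lengths, of the spacings that meet $I_n$. By Lemma \ref{lem:gaps}, $\Delta^*=O_p(\log n/n)$ and $S^*=O_p(1/n)$. On $E_n$, both $Z_{(J(d))}-Z_{(j_*)}$ and $(Z_{(j_*)}-Z_{(J(c)+1)})_+$ are nonnegative with conditional mean at most $d-c$. So, with conditional probability at least $0.8$, every spacing indexed by $\cB$ meets $I_n$.

The conditional law of the spacings is log-concave. By F2, each of the events
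\[
\max_{j\in\cB}s_j\ge\Delta_n,\qquad\sum_{j\in\cB}\bar s_js_j\ge\sigma_n^2
\]
has conditional probability at least $1/e$. The second implies $\sum_{j\in\cB}s_j^2\ge\sigma_n^2$. As $1/e-0.2>1/7$, for every $t$ we get
\[
P(E_n,\Delta_n>t)\le7P(\Delta^*>t),\qquad P(E_n,\sigma_n^2>t)\le7P(S^*>t).
\]
Hence $\Delta_n=O_p(\log n/n)$, $\sigma_n=O_p(n^{-1/2})$ and $\gamma_n=O_p(\log n/\sqrt n)$.

The density of $Z$ is $K_n$-regular, with $K_n=K$ under A1 and $K_n=2K_0/\kappa_n$ under A2. In both cases $\delta_n^2=O_p(K_n\log^3n/n)=o_p(1)$. Take $W_n$ from Theorem \ref{thm:finite}, with $W_n=0$ outside the event considered there. This gives \eqref{eq:main}.
\end{proof}

\begin{corollary}[Universal confidence band]\label{cor:band}
Under the conditions of Theorem \ref{thm:main}, for every $t>0$,
\begin{equation}\label{eq:band}
\limsup_{n\to\infty}P\Big(\sup_{c\le x\le d}|T_n(x)-\vartheta_n|>t\sigma_n\Big)\le P\Big(\sup_{0\le y\le1}|W(y)|>t\Big).
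\end{equation}
Consequently \eqref{eq:intro} holds with asymptotic probability at least $P(\sup_{[0,1]}|W|\le t)$.
\end{corollary}
\begin{proof}
Condition on $\cR$ and put $a=\tau_n(x_*)$. Let $\cN(y)=\|y-y(a)\|_\infty$ and $\pi(s)=P(\sup_{[0,s]}|W|\le t)$. Then
\[
P(\cN(W_n)\le t\mid\cR)\ge\pi(a)\pi(1-a)\ge\pi(1).
\]
The last step uses the Markov property at time $a$, and the fact that Brownian motion is most likely to stay in $[-t,t]$ when it starts at 0. Apply this with $t-\eta$ in place of $t$, use \eqref{eq:main}, and let $\eta\to0$. This proves \eqref{eq:band}. Finally, \eqref{eq:intro} follows from $\widetilde g(x)=g(x+T_n(x))$ and B1.
\end{proof}

\begin{remark}
The right side of \eqref{eq:band} equals $4\sum_{k\ge0}(-1)^k(1-\Phi((2k+1)t))$, where $\Phi$ is the standard normal distribution function. Thus $t=2.242$ gives level $0.95$.

In the calibrated case, with $e_n=t\sigma_n$, the band for $g$ itself is
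\[
\widetilde g(x-e_n)\le g(x)\le\widetilde g(x+e_n),\qquad c+e_n\le x\le d-e_n.
\]
In the uncalibrated case, add to $e_n$ the $(1-\beta)$ quantile of $|\vartheta_n|$, whose law is known. This costs at most $\beta$ in coverage.
\end{remark}

For ergodic inputs the studentization has an explicit limit, which depends only on the marginal density. This lets us express the result through the weighted vertical error used in \cite{ZPLP}.

\begin{theorem}\label{thm:erg}
Suppose A1 and B1, and suppose $(Z_i)$ is stationary and ergodic. Then, in probability,
\[
\vartheta_n\to0,\qquad n\sigma_n^2\to\int_c^d\frac{dy}{f_Z(y)},\qquad
\sup_{c\le x\le d}\Big|n\sigma_n^2\tau_n(x)-\int_c^x\frac{dy}{f_Z(y)}\Big|\to0.
\]
Suppose also that $g$ has a continuous positive derivative, and let $f_Y$ be the density of $Y_1$. Then, with $W$ a two-sided Brownian motion and $t>0$,
\begin{multline*}
\limsup_{n\to\infty}P\Big(\sup_{c\le x\le d}\sqrt n\,|\widetilde g(x)-g(x+\vartheta_n)|\,f_Y(g(x))>t\Big)\\
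\le P\Big(\sup_{c\le x\le d}f_Z(x)\Big|W\Big(\int_{x_*}^x\frac{dy}{f_Z(y)}\Big)\Big|\ge t\Big).
\end{multline*}
\end{theorem}
\begin{proof}
All limits are in probability. By Lemma \ref{lem:marg}, $f_Z$ is positive and continuous. The ergodic theorem gives uniform convergence of the empirical distribution function, and hence $\vartheta_n\to0$. By Theorem \ref{thm:main}, $Z_{(J(x))}\to x$ uniformly on $[c,d]$. Therefore $J(x)/n\to F_Z(x)$ uniformly on $[c,d]$.

With $p_j$ as in \eqref{eq:coord}, put $M_j=\E[p_j\cdot\nabla V(Z)\mid\cR]$ and $\varphi_n(x)=M_{J(x)}/n$. Differentiation under the integral gives $\E_\mu\partial_jU=\bar s_jM_j$. By \eqref{eq:m}, $\bar s_jM_j\to1$ uniformly over $j\in\cB$. Since $\int_x^ydz/\bar s_{J(z)}=J(y)-J(x)+O(1)$, we obtain
\[
\int_x^y\varphi_n\to F_Z(y)-F_Z(x).
\]
Integration by parts gives $\E|\nabla V(Z)|^2=\E\operatorname{tr}\nabla^2V(Z)\le Kn$. If $j,k$ are both below $j_*$, or both at least $j_*$, then $|p_j-p_k|^2=|j-k|$. So on each of $[c,x_*)$ and $[x_*,d)$,
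\[
|\varphi_n(x)-\varphi_n(y)|\le O_p(1)\,\big(|J(x)-J(y)|/n\big)^{1/2}.
\]
Comparing $\varphi_n$ with its averages over short intervals shows that $\varphi_n\to f_Z$ uniformly on $[c,d)$. Thus $n\bar s_{J(x)}\to1/f_Z(x)$ uniformly there. The first assertions follow because
\[
n\sigma_n^2\tau_n(x)=\int_c^xn\bar s_{J(y)}\,dy+O(n\Delta_n^2),
\]
and the same formula with $x=d$ holds for $n\sigma_n^2$.

We have $f_Y(g(x))=f_Z(x)/g'(x)$. By the mean value theorem, the weighted error equals $\sqrt n f_Z(x)|T_n(x)-\vartheta_n|+o_p(1)$, uniformly in $x$. Now use \eqref{eq:main} and the sub-Brownian property with the $\cR$-measurable seminorm
\[
\cN_n(y)=\sqrt n\,\sigma_n\sup_{c\le x\le d}f_Z(x)\,|y(\tau_n(x))-y(\tau_n(x_*))|.
\]
For a Brownian motion independent of $\cR$, this seminorm converges in law to the supremum in the statement.
\end{proof}

\subsection{Testing}
Let $h$ be an increasing homeomorphism of $\R$, and consider $H_0:g=h$. Put $A_h(x)=h^{-1}(\widetilde g(x))-x$ and reject $H_0$ when
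\[
\sup_{c\le x\le d}|A_h(x)-A_h(x_*)|>t\sigma_n.
\]
Under $H_0$ we have $A_h=T_n$. By Corollary \ref{cor:band}, the asymptotic level is at most $P(\sup_{[0,1]}|W|>t)$ for every input satisfying A1 or A2. No calibration is needed, because the shift cancels.

\section{Examples}
These examples show which parts of the result cannot be improved. Below, $\zeta,\zeta',\epsilon_1,\epsilon_2,\dots$ are independent standard normal variables. We use the fact that two sequences of laws with bounded Kullback--Leibler divergence cannot be separated by a consistent test.

\begin{example}[The critical value is attained]
Let the $Z_i$ be i.i.d.\ with density proportional to $e^{-v}$, where $v(z)=z^2/2$ for $|z|\le1$ and $v(z)=|z|-1/2$ otherwise. Then A1 holds with $K=1$. Take the calibrated case with $x_*=c>1$. The excesses over $c$ are exponential, so given $\cR$ the spacings above $c$ are independent exponential variables. Since $\gamma_n\to0$, the invariance principle shows that $\Xi$ in \eqref{eq:link} converges to $W$. Equality therefore holds in \eqref{eq:band} for every $t$.
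\end{example}

\begin{example}[The rate is optimal for every input in A1]
Fix $y\in[c,d]$ with $y\ne x_*$. Choose a smooth compactly supported $\psi$ with $\psi(x_*)=0$ and $\psi(y)=1$. Put $k=\psi/\sqrt n$, $g_0(x)=x$ and $g_1(x)=x+k(x)$, and let $k$ act on vectors coordinatewise. Integration by parts gives $\E[k(Z)\cdot\nabla V(Z)]=n\E k'(Z_1)$. So for large $n$ the divergence between the two output laws is
\begin{multline*}
\E\Big[V(Z+k(Z))-V(Z)-\sum_i\log(1+k'(Z_i))\Big]\\
\le\frac{Kn}2\,\E k(Z_1)^2+n\,\E\big[k'(Z_1)-\log(1+k'(Z_1))\big]=O(1).
\end{multline*}
An estimator with horizontal error $o_p(n^{-1/2})$ at $y$ under both $g_0$ and $g_1$ would separate them. No such estimator exists, even in the calibrated case.
\end{example}

\begin{example}[The shift cannot be removed]
Let $Z_i=\zeta+\epsilon_i$, which satisfies A1. The output laws under $g(x)=x$ and $g(x)=x+1$ have divergence at most $1/2$. Without calibration, $g$ itself has no consistent estimator.
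\end{example}

\begin{example}[The joint law is needed]\label{ex:law}
Let $Z_i=\iota_i\zeta+\epsilon_i$ with fixed signs $\iota_i=\pm1$. Then A1 holds with $K=1$, and $F_Z$ is the $N(0,2)$ distribution function. Let $F_\zeta$ be the distribution function of the equal mixture of $N(\zeta,1)$ and $N(-\zeta,1)$.

For alternating signs, the horizontal error of $\widehat g$ converges to $F_\zeta^{-1}(F_Z(x))-x$. By analyticity this is not affine on any interval, since $F_\zeta$ is not normal. So $\widehat g$ is inconsistent even up to an affine change of its argument, while Theorem \ref{thm:main} applies to $\widetilde g$.

In fact no estimator that uses only $F_Z$ and the calibration $g(0)=0$ is consistent throughout A1. Suppose $\check g$ were one. Take $g(x)=x$ and average over i.i.d.\ fair signs. By dominated convergence, $\check g(1)\to1$ in probability. Given $\zeta$, however, the data are i.i.d.\ with law $F_\zeta$. They could have come from i.i.d.\ $N(0,2)$ inputs and the transfer function $F_\zeta^{-1}\circ F_Z$, which also fixes 0. So $\check g(1)\to F_\zeta^{-1}(F_Z(1))$. This limit exceeds 1 when $|\zeta|$ is large, a contradiction.
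\end{example}

\begin{example}[Neither half of regularity can be dropped]
Compare $g(x)=x$ with $g(x)=2x$, both calibrated at 0.

First let $Z_i=S\epsilon_i$, with $S$ independent and uniform on $\{1,2\}$. Here $V-|z|^2/2$ is concave, so only convexity is missing. The two output laws share a component of weight $1/2$, and consistent estimation is impossible.

Next let $Z_i=\zeta\cos i+\zeta'\sin i$. This law is log-concave but degenerate. The divergence between the two output laws is bounded, and consistent estimation is again impossible.
\end{example}

\section{Conclusion}
For inputs with a known log-concave density of bounded curvature, dependence affects the rate of estimation of a monotone transfer function only through one horizontal shift. The remaining error has the optimal order $n^{-1/2}$ and obeys a finite sample exponential inequality. After studentization it is asymptotically dominated by Brownian motion in every continuous seminorm. This carries the confidence band of \cite{ZPLP} from independent inputs to inputs whose dependence need not decay, with no smoothness of $g$ and no bandwidth. We do not know whether the eigenvalue condition in A2 can be removed, or whether the approximation \eqref{eq:main} can be made almost sure.

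\end{document}
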